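# An Oracle Inequality for Constant Step Size SGD with Averaged Predictions, for General Kernels and Input Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

With a constant step-size $\gamma$, averaged stochastic gradient descent has no asymptotic bias for least-squares, but it does for other generalized linear models. Babichev and Bach (2018) proposed to average predictions rather than parameters, and left convergence rates open. We prove a finite-sample bound for their unregularized method. We assume bounded responses, a bounded optimal natural parameter, a bounded kernel with polynomial effective dimension, and a step-size below a constant that does not depend on the sample size $n$. The bound is the least-squares bound, plus $\gamma^2$ times the error of approximating smooth functions of the features, plus $e^{-c/\gamma}$.

For Matérn kernels of non-integer order, targets at least as smooth as that order, and any compactly supported input distribution, the second term is negligible. The price of a constant step-size is then exponentially small in $1/\gamma$. Suitable step-sizes give minimax rates in the intrinsic dimension over a range of smoothness, with a logarithmic loss at the lower endpoint. We do not remove the term $e^{-c/\gamma}$.

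## 1 INTRODUCTION

For least-squares, one pass of stochastic gradient descent (SGD) with a large constant step-size and averaging is well understood. Its error is the sum of an approximation term and a variance term, and the bound needs no lower bound on the eigenvalues of the covariance operator or on the input density (Bach and Moulines, 2013; Dieuleveut and Bach, 2016).

For logistic regression, the fluctuations of the iterates pass through a nonlinear gradient and displace their mean by $O(\gamma)$ (Dieuleveut et al., 2020). Babichev and Bach (2018) observed that the stationarity equation constrains the mean *prediction* instead. They argued that, with a universal kernel, averaged predictions should converge to the optimal ones. Their argument takes a stationary distribution as given, and they asked for an analysis with explicit rates.

Our goal is such an analysis in the generality that is usual for least-squares: an abstract kernel and an input distribution that need not have a density. The difficulty is that SGD then has arbitrarily slow directions, and that small mean squared error gives no pointwise control of the iterates. Our main idea is to compare SGD with an auxiliary chain whose predictions are exactly unbiased at every step.

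We make the following contributions, for bounded responses, features and optimal natural parameter:

- In Section 3 we construct this chain. For $e^{c/\gamma}$ steps, its linear functionals fluctuate on the scale $\sqrt\gamma$, with constants that do not depend on the kernel or the inputs.
- In Section 4 we prove the oracle inequality, for polynomial effective dimension, small $\gamma$ and all $n\ge1/\gamma$. When $\gamma\log n$ is small, we also identify the leading stochastic term as that of least-squares.
- In Section 5 we derive rates for Matérn and Laplacian kernels and Hölder targets, for every input distribution on a bounded set.

For fixed $\gamma$ and $n\to\infty$, our bound stops at a multiple of $e^{-c/\gamma}$, so we do not prove exact convergence in that limit. All proofs are in the supplementary material.

## 2 CONDITIONAL EXPONENTIAL FAMILIES

Let $(x_t,y_t)_{t\ge1}$ be i.i.d., with $x_t\sim\rho$ and $y_t\in[0,1]$. Let $a$ be the log-partition function of an exponential family on $[0,1]$ whose base measure is not a point mass, and let $\sigma=a'$. The derivatives of $a$ are cumulants of a variable in $[0,1]$. They are therefore bounded, and
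$$0\le\sigma\le1,\qquad 0<\sigma'\le\tfrac14,\qquad|\sigma''|\le\sigma'.$$
The last property is the self-concordance of Bach (2010). Logistic regression corresponds to $y\in\{0,1\}$ and $\sigma(t)=1/(1+e^{-t})$.

Let $\mathcal H$ be a separable reproducing kernel Hilbert space with kernel $k$ and measurable feature map $\Phi$, so that $f(x)=\langle f,\Phi(x)\rangle$. We write $\|\cdot\|$ for its norm, $\|\cdot\|_2$ for the norm of $L_2(\rho)$, and $\Sigma=\mathbb E\,\Phi(x)\otimes\Phi(x)$. We assume throughout:

- **(A1)** $\|\Phi(x)\|\le1$ for all $x$.
- **(A2)** $\mu_{**}(x)=\mathbb E[y|x]=\sigma(\eta(x))$, where $|\eta|\le B$.
- **(A3)** $\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}\le Q\lambda^{-\kappa}$ for all $\lambda>0$, where $Q\ge1$ and $\kappa\in(0,1)$.

The function $\eta$ need not belong to $\mathcal H$.

**Two types of averaging.** SGD starts from $\theta_0=0$ and performs
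$$\theta_t=\theta_{t-1}+\gamma\big[y_t-\sigma(\theta_{t-1}(x_t))\big]\Phi(x_t).$$
Averaging estimators gives $\bar\mu_n=\sigma(\bar\theta_n)$, with $\bar\theta_n=\frac1n\sum_{t<n}\theta_t$. Averaging predictions gives
$$\bar{\bar\mu}_n(x)=\frac1n\sum_{t<n}\sigma(\theta_t(x)).$$
For logistic regression, $\mathcal G(\mu)$ denotes the expected negative log-likelihood of a prediction function $\mu$.

## 3 WARM-UP: A CENTERED CHAIN

The following chain is used only in the analysis. Set $Z_0=0$. Given the law of $Z_t$, and $(\alpha,w)\in\mathbb R\times\mathcal H$, let $M_t(\alpha,w)$ be the unique solution $b$ of
$$\mathbb E\,\sigma(b+\langle Z_t,w\rangle)=\sigma(\alpha).$$
It exists because $Z_t$ is bounded and $\sigma$ is increasing. Define the deterministic offset $m_t(x)=M_t(\eta(x),\Phi(x))$, the prediction $\nu_t=\sigma(m_t+Z_t)$, and
$$Z_{t+1}=Z_t+\gamma\big[y_{t+1}-\nu_t(x_{t+1})\big]\Phi(x_{t+1}).$$
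By construction,
$$\mathbb E\nu_t=\mu_{**},\qquad\mathbb EZ_t=0,\qquad\|Z_t\|\le\gamma t.$$
Thus the offset absorbs the bias at all orders in $\gamma$. Write $u_t=m_t+Z_t-\eta$.

**Proposition 1.** *Assume (A1) and (A2). There are $c_1,C_1>0$, depending only on $\sigma$ and $B$, with the following property. Let $c_0$ and $\gamma$ be small enough in terms of $\sigma$ and $B$, and let $n_0=\lfloor e^{c_0/\gamma}\rfloor$. For all $t\le n_0$, all $x$, all $\|w\|\le1$ and all $s\in[0,1]$,*
$$\mathbb P(|\langle Z_t,w\rangle|>s)+\mathbb P(|u_t(x)|>s)\le C_1e^{-c_1s^2/\gamma}.$$

The chain therefore stays where the link is nearly linear. Moreover, since the bound holds in every direction $w$, the correction $(m_t-\eta)/\gamma$ is a smooth function of $(\eta(x),\Phi(x))$, with dimension-free bounds on its derivatives.

Alweiss et al. (2021) proved a bound of this kind for a walk with a *linear* restoring force. Our proof differs. It combines the non-expansiveness of gradient steps (Hardt et al., 2016), an adjoint recursion in the spirit of Helffer and Sjöstrand (1994), and the entropy method.

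## 4 GENERAL KERNELS

Define the approximation and variance terms
$$A_n(g)=\inf_{f\in\mathcal H}\Big\{\|g-f\|_2^2+\frac{\|f\|^2}{\gamma n}\Big\},\qquad V_n=\frac{Q(\gamma n)^\kappa}{n}.$$

### 4.1 EARLIER WORK

**Least-squares.** The benchmark is an error of order $A_n(\eta)+V_n$. Dieuleveut and Bach (2016) prove bounds of this form under source conditions, and also treat smoother targets.

**Averaging estimators.** In finite dimension and under strong convexity, Dieuleveut et al. (2020) expand the bias in $\gamma$ and cancel its first term by extrapolation. Yu et al. (2020) bound the bias in finite dimension without strong convexity.

**Other algorithms.** Fast rates for logistic regression are known for an online Newton step in finite dimension (Bach and Moulines, 2013), for regularized empirical risk minimization (Marteau-Ferey et al., 2019), and for projected SGD with decaying steps and truncated spherical kernels (Bai et al., 2025).

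### 4.2 AVERAGING PREDICTIONS

Fix an integer $q\ge1$. Let $\mathcal S_q$ be the set of functions $x\mapsto\Psi(\eta(x),\Phi(x))$, where the Fréchet derivatives of $\Psi$ of orders $0,\dots,q$ have norm at most one on $[-B,B]\times\{\|w\|\le1\}$. Put
$$A_n^{\rm sm}=\sup_{\psi\in\mathcal S_q}A_n(\psi)\le1.$$

Let $D=\sigma'(\eta)$ and $\Sigma_D=\mathbb E\,D(x)\Phi(x)\otimes\Phi(x)$. The noise process of least-squares SGD for the quadratic expansion of the risk at $\eta$ is
$$z_0=0,\qquad z_t=(I-\gamma\Sigma_D)z_{t-1}+\gamma[y_t-\mu_{**}(x_t)]\Phi(x_t),$$
and $\bar z_n=\frac1n\sum_{t<n}z_t$ is its average.

**Theorem 1.** *Assume (A1)–(A3). There are $c,C>0$, depending only on $\sigma,B,\kappa,q$, such that the following hold for all $\gamma\le c$ and $n\ge1/\gamma$.*

*(i) The averaged predictions satisfy*
$$\mathbb E\|\bar{\bar\mu}_n-\mu_{**}\|_2^2\le C\big[A_n(\eta)+V_n+\gamma^2A_n^{\rm sm}+Qe^{-c/\gamma}\big].\tag{1}$$

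*(ii) For logistic regression, $\mathbb E\,\mathcal G(\bar{\bar\mu}_n)-\mathcal G(\mu_{**})$ satisfies the same bound.*

*(iii) If $\gamma\log n\le c$, then $\mathbb E\|D\bar z_n\|_2^2\le CV_n$ and*
$$\mathbb E\|\bar{\bar\mu}_n-\mu_{**}-D\bar z_n\|_2^2\le C\big[A_n(\eta)+\gamma^2A_n^{\rm sm}+\gamma\log n\cdot V_n\big].$$

In words, averaging predictions behaves like least-squares with the target $\eta$ replaced by $\eta+\gamma\psi$, for a smooth function $\psi$ of the features. The usual bias $\gamma^2$ is multiplied by the error of approximating $\psi$, which decreases with $n$. For logistic regression, the constants depend exponentially on $B$.

### 4.3 AVERAGING ESTIMATORS

The averaged parameter keeps the correction $\gamma\psi$, and is overconfident as a result.

**Proposition 2.** *Consider logistic regression with a fixed kernel and distribution satisfying (A1)–(A3). Let $\gamma=\gamma_n\in[1/n,\,c/\log n]$ be such that the right-hand side of (1) is $o(\gamma^2)$. Then, in $L_1(\rho)$,*
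$$\mathbb E\,\bar\theta_n(x)=\eta(x)+\frac\gamma4\big(2\mu_{**}(x)-1\big)k(x,x)+o(\gamma).$$
*Unless the middle term vanishes almost everywhere, $\liminf_n\gamma^{-2}\big[\mathbb E\,\mathcal G(\bar\mu_n)-\mathcal G(\mu_{**})\big]>0$.*

## 5 MATÉRN AND LAPLACIAN KERNELS

In this section, "the error" is the left-hand side of (1) or, for logistic regression, the excess risk in (ii).

**Matérn kernels.** The Matérn kernel of order $\beta$ on $\mathbb R^d$ has Fourier transform proportional to $(1+|\xi|^2)^{-\beta-d/2}$, with $k(x,x)=1$.

**Corollary 1.** *Let $\beta>0$ not be an integer, and let $d_0>0$. Suppose that for each $h\le1$ the support of $\rho$ is covered by $C_0h^{-d_0}$ balls of radius $h$. Suppose that $\eta$ has norm at most $B$ in the Hölder space $C^b(\mathbb R^d)$, with $\beta\le b<\beta+d_0/2$. For $\gamma\le c$ and $n\ge1/\gamma$, the error is at most*
$$C\Big[(\gamma n)^{-\frac{2b}{2\beta+d_0}}+\frac{(\gamma n)^{\frac{d_0}{2\beta+d_0}}}{n}+e^{-c/\gamma}\Big].$$
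*The constants depend on $\rho$ only through $C_0$ and $d_0$.*

Every compactly supported $\rho$ qualifies with $d_0=d$. There are two regimes, for large $n$.

- If $b>\beta$, the step-size $\gamma=n^{-2(b-\beta)/(2b+d_0)}$ gives $O(n^{-2b/(2b+d_0)})$. This is the minimax rate for inputs uniform on a $d_0$-dimensional cube (Stone, 1982; Yang, 1999).
- If $b=\beta$, the step-size $\gamma=c/\log n$ gives $O((\log n/n)^{2\beta/(2\beta+d_0)})$.

Consider logistic regression with $b<2\beta$ and $\eta\ne0$ in $L_2(\rho)$. By Proposition 2, averaging the estimators of the same run is slower by a power of $n$. In the second regime, its excess risk is at least of order $1/\log^2n$.

**Laplacian kernel.** Babichev and Bach (2018) experiment with the Laplacian kernel $k(x,x')=\exp(-\|x-x'\|_1/\ell)$. Call a function on $[0,1]^d$ *mixed Hölder* with constant $B$ if the following holds for every set $I$ of coordinates, including the empty set. For every box with side lengths $(h_i)_{i\in I}$ in these coordinates, the alternating sum of the function over the corners has norm at most $B\prod_{i\in I}h_i^{1/2}$.

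**Corollary 2.** *For this kernel, let $\rho$ be any distribution on $[0,1]^d$, let $\eta$ be mixed Hölder with constant $B$, and let $\delta\in(0,1/2)$. For $\gamma\le c$ and $n\ge1/\gamma$, the error is at most $C[(\gamma n)^{-1/2+\delta}+e^{-c/\gamma}]$, with $c,C$ independent of $\rho$.*

The exponent does not depend on $d$, and $1/2$ is already the minimax exponent for $d=1$.

## 6 CONCLUSION

Under (A1)–(A3), SGD with averaged predictions satisfies the least-squares bound for a slightly modified target, up to a term that is exponentially small in $1/\gamma$. For the kernels and targets of Section 5, the modification does not change the rate, whatever the input distribution.

Two questions remain. The term $e^{-c/\gamma}$ accounts for rare visits to the flat part of the link, and we do not know whether it is needed at this level of generality. Unbounded responses, as in Poisson regression, are not covered.

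## References

- R. Alweiss, Y. P. Liu and M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.
- D. Babichev and F. Bach. Constant step size stochastic gradient descent for probabilistic modeling. *UAI*, 2018.
- F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Statist.*, 2010.
- F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NIPS*, 2013.
- J. Bai, A. Christmann and L. Shi. Truncated kernel stochastic gradient descent with general losses and spherical radial basis functions. arXiv:2510.04237, 2025.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- A. Dieuleveut and F. Bach. Nonparametric stochastic approximation with large step-sizes. *Ann. Statist.*, 2016.
- A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 2020.
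- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. *ICML*, 2016.
- B. Helffer and J. Sjöstrand. On the correlation for Kac-like models in the convex case. *J. Stat. Phys.*, 1994.
- U. Marteau-Ferey, D. Ostrovskii, F. Bach and A. Rudi. Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. *COLT*, 2019.
- Y. Meyer. *Wavelets and Operators*. Cambridge, 1992.
- C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
- W. B. Wu. Nonlinear system theory: another look at dependence. *PNAS*, 2005.
- Y. Yang. Minimax nonparametric classification, Part I. *IEEE Trans. Inform. Theory*, 1999.
- L. Yu, K. Balasubramanian, S. Volgushev and M. A. Erdogdu. An analysis of constant step size SGD in the non-convex regime. arXiv:2006.07904, 2020.

## SUPPLEMENTARY MATERIAL

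In Appendices A–E, the constants $c,C$ and those hidden in $\lesssim$ depend only on $\sigma,B,\kappa,q$. In Appendix A they depend only on $\sigma,B$. We first take $c_0$ small, and then $\gamma$ small in terms of $c_0$. We often use that $\sigma'\ge c$ on $[-B-2,B+2]$.

### A. PROOF OF PROPOSITION 1

We argue by induction on $t$, the case $t=0$ being trivial. The argument produces constants that do not depend on $c_1,C_1$, provided $c_0$ and $\gamma$ are small in terms of them. These constants then define $c_1$ and $C_1$.

**Deleting one observation.** For $k\le t$, let $Z^k$ be the chain with the same offsets in which update $k$ is skipped. Put $\zeta^k_j=Z_j-Z_j^k$ and
$$\Gamma=\max_{i\le t}\sup_{\|w\|\le1}\sum_k\langle\zeta_i^k,w\rangle^2,\qquad N=\#\{j\le t:|u_{j-1}(x_j)|>1\}.$$
We claim that, for every realization of the data,
$$\Gamma\lesssim\gamma+\gamma^2N.\tag{2}$$

Write $\Phi_j=\Phi(x_j)$, $D_j=\sigma'(m_{j-1}(x_j)+Z_{j-1}(x_j))$ and $a_j^k=\zeta^k_{j-1}(x_j)$. We have $\zeta_k^k=\gamma e_k\Phi_k$ with $|e_k|\le1$. For $j>k$, we have $\zeta_j^k=\zeta_{j-1}^k-\gamma s_j^ka_j^k\Phi_j$, where $s_j^k\in[0,1/4]$ is a secant slope of $\sigma$. Hence
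$$\|\zeta_j^k\|^2\le\|\zeta_{j-1}^k\|^2-\gamma s_j^k(a_j^k)^2,$$
and in particular $\|\zeta_j^k\|\le\gamma$. Since $|\sigma''|\le\sigma'$, for $\gamma\le1/2$ we get $s_j^k\ge D_j/2$ and $|s_j^k-D_j|\le D_j|a_j^k|$. Therefore
$$\sum_{j>k}\gamma D_j(a_j^k)^2\le2\gamma^2.$$

Fix $i\le t$ and $\|w\|\le1$. Define the adjoint recursion $v_i=w$, $v_{j-1}=(I-\gamma D_j\Phi_j\otimes\Phi_j)v_j$, which does not depend on $k$. The same computation gives $\|v_j\|\le1$ and $\sum_{j\le i}\gamma D_jv_j(x_j)^2\le1$. Telescoping $\langle\zeta_j^k,v_j\rangle$ yields, for $k\le i$,
$$|\langle\zeta_i^k,w\rangle|\le\gamma|v_k(x_k)|+\sum_{k<j\le i}\gamma D_j(a_j^k)^2|v_j(x_j)|.$$
We have $D_k\ge c$ for all but $N$ indices, so the squares of the first terms sum to at most $C\gamma+\gamma^2N$. By Cauchy–Schwarz, the squares of the second terms sum to at most
$$2\gamma^2\sum_j\gamma D_jv_j(x_j)^2\sum_k(a_j^k)^2\le2\gamma^2\Gamma.$$
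Thus $\sqrt\Gamma\le(C\gamma+\gamma^2N)^{1/2}+\sqrt2\gamma\sqrt\Gamma$, which proves (2).

**A cutoff.** Let $\lambda=c_2/\gamma$ with $c_2=\min(1,c_1/800)$, and
$$L=\frac1\lambda\log\Big[\frac1t\sum_{j<t}\int e^{\lambda(|u_j|\wedge1)}d\rho\Big]\in[0,1].$$
By the induction hypothesis with $s=1/20$,
$$\mathbb Ee^{\lambda L}\le e^{\lambda/20}+C_1e^{\lambda-c_1/(400\gamma)}\le2e^{\lambda/20},$$
so $\mathbb EL\le0.1$.

Let $L^k$ be computed from $Z^k$. Let $W$ be the probability measure on pairs $(j,x)$ proportional to the integrand above. Since $\lambda|\zeta_j^k(x)|\le1$,
$$|L-L^k|\le\min\Big(\gamma,\ 2\int|\zeta_j^k(x)|\,dW\Big),\qquad\text{hence}\qquad\sum_k(L-L^k)^2\le4\Gamma.$$

On $\{L\le1/2\}$ we have $\sum_{j<t}\rho(|u_j|>1)\le te^{-\lambda/2}\le1$, if $c_0\le c_2/2$. Conditioning successively on the past shows that $\exp\big(N-(e-1)\sum_{j<t}\rho(|u_j|>1)\big)$ has mean at most one. So $N'=N\mathbf 1_{L\le1/2}$ satisfies $\mathbb Ee^{N'}\le e^3$.

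**Concentration.** Let $F=g(\langle Z_t,w\rangle,L)$, where $g$ is 5-Lipschitz in each variable and constant on the set where its second argument is at least $0.4$. Let $F^k$ be computed from $Z^k$; it does not depend on observation $k$. If $L>1/2$ then $F=F^k$. Hence $|F-F^k|\le10\gamma$ and, by (2),
$$\sum_k(F-F^k)^2\lesssim\gamma+\gamma^2N'.$$

For $Y>0$, write $\operatorname{Ent}Y=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$. We use two standard inequalities (Boucheron et al., 2013, Theorems 6.6 and 4.13). With $\phi(s)=e^s-s-1$ and $\tau\in\mathbb R$,
$$\operatorname{Ent}e^{\tau F}\le\sum_k\mathbb E\big[e^{\tau F}\phi(-\tau(F-F^k))\big],\qquad\mathbb E[N'Y]\le\operatorname{Ent}Y+\mathbb EY\log\mathbb Ee^{N'}.$$
For $|\tau|\le c/\gamma$ they give
$$\operatorname{Ent}e^{\tau F}\le C\tau^2\gamma\,\mathbb Ee^{\tau F}+C\tau^2\gamma^2\big(\operatorname{Ent}e^{\tau F}+3\mathbb Ee^{\tau F}\big),$$
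and so $\operatorname{Ent}e^{\tau F}\lesssim\tau^2\gamma\,\mathbb Ee^{\tau F}$. Integrating in $\tau$ (Herbst's argument) gives $\log\mathbb Ee^{\tau(F-\mathbb EF)}\lesssim\tau^2\gamma$. Therefore
$$\mathbb P(|F-\mathbb EF|>s)\le2e^{-cs^2/\gamma},\qquad0\le s\le1.$$

**Conclusion.** The choice $F=L\wedge0.4$ gives $\mathbb P(L>0.2)\le2e^{-c/\gamma}$.

Next let $\alpha$ be a median of $\langle Z_t,w\rangle$. Take for $F$ the truncation of $\langle Z_t,w\rangle-\alpha$ to $[-1,1]$, multiplied by a function of $L$ that equals one on $[0,0.2]$, zero on $[0.4,1]$, and is linear in between. Zero is a median of $F$, so $|\mathbb EF|\lesssim\sqrt\gamma$. It follows that
$$\mathbb P(|\langle Z_t,w\rangle-\alpha|>s)\le Ce^{-cs^2/\gamma},\qquad 0\le s\le1.$$
Since $\mathbb EZ_t=0$ and $\|Z_t\|\le n_0$,
$$|\alpha|\le\mathbb E|\langle Z_t,w\rangle-\alpha|\lesssim\sqrt\gamma+n_0e^{-c/\gamma}\lesssim\sqrt\gamma.$$
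This gives the bound for $Z_t$. Finally, $|\sigma(m_t(x))-\sigma(\eta(x))|\le\mathbb E|Z_t(x)|\lesssim\sqrt\gamma$. Hence $|m_t-\eta|\lesssim\sqrt\gamma$, which gives the bound for $u_t$. ∎

### B. SMOOTHNESS OF THE OFFSETS

Proposition 1 and $\|Z_t\|\le n_0$ imply, for $c_0$ small, $t\le n_0$ and $\|w\|\le1$,
$$\mathbb E|\langle Z_t,w\rangle|^j+\mathbb E|u_t(x)|^j\lesssim\gamma^{j/2},\qquad j\le q+3.\tag{3}$$
As $\mathbb EZ_t=0$, the function $G(b,w)=\mathbb E\sigma(b+\langle Z_t,w\rangle)-\sigma(b)$ equals
$$\mathbb E\int_0^1(1-s)\,\sigma''(b+s\langle Z_t,w\rangle)\langle Z_t,w\rangle^2\,ds.$$
Each derivative of order at most $q$ is a sum of expectations of a bounded factor times between $2$ and $q+2$ linear forms in $Z_t$. By (3) and Hölder's inequality, these derivatives are $O(\gamma)$ for $\|w\|\le1$.

Now $M=M_t(\alpha,w)$ solves $\sigma(M)+G(M,w)=\sigma(\alpha)$. For $|\alpha|\le B$ this forces $|M-\alpha|\lesssim\gamma$. The implicit function theorem then bounds the derivatives of $M$ up to order $q$. Since
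$$M-\alpha=-G(M,w)\int_0^1(\sigma^{-1})'\big(\sigma(\alpha)-sG(M,w)\big)\,ds,$$
the derivatives of $M-\alpha$ are $O(\gamma)$. Any average $\bar m$ of offsets $m_t$, $t\le n_0$, thus has the form $\eta+C\gamma\psi$ with $\psi\in\mathcal S_q$, and
$$A_n(\bar m)\lesssim A_n(\eta)+\gamma^2A_n^{\rm sm}.\tag{4}$$

### C. TIME AVERAGES OF THE CENTERED CHAIN

For a random function $g$, write $|g|_2^2=\mathbb E\|g\|_2^2$. For a sequence $(h_t)$, write $|h|_{\rm av}^2=\frac1n\sum_{t<n}|h_t|_2^2$.

**Lemma 1.** *Let $1/\gamma\le n\le n_0$ and $\bar m=\frac1n\sum_{t<n}m_t$.*

*(a) For $j\le n$,*
$$\Big|\frac1n\sum_{t<j}Dz_t\Big|_2^2\lesssim V_n,\qquad\Big|\frac1n\sum_{t<j}(\nu_t-\mu_{**}-Dz_t)\Big|_2^2\lesssim\gamma\log n\cdot V_n.$$

*(b) $\frac1n\sum_{t<n}\mathbb E\|Z_t\|^2\lesssim\gamma nV_n$.*

*(c) $\frac1n\sum_{t<n}\|m_t-\bar m\|_2^2\lesssim\gamma\log n\cdot V_n$.*

*Proof.* Let $r(u)=\sigma(\eta+u)-\sigma(\eta)-Du$ and $R_t=r(u_t)-\mathbb Er(u_t)$. The centering gives
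$$D(m_t-\eta)=-\mathbb Er(u_t),\qquad\nu_t-\mu_{**}=DZ_t+R_t.\tag{5}$$
Let $\varepsilon=C\sqrt{\gamma\log n}$, with $C$ large enough that $\mathbb P(|u_t(x)|>\varepsilon)\lesssim n^{-12}$. This $\varepsilon$ is small, since $\varepsilon\le C\sqrt{c_0}$. We have $|r'(u)|\le|u|\wedge1$. By Hölder's inequality and (3), if each of $u,u'$ is distributed as some $u_t$ with $t\le n$, then
$$|r(u)-r(u')|_2\le\varepsilon\big(|u-u'|_2+n^{-3}\big).\tag{6}$$

**An energy inequality.** Define the seminorm $K_T(\delta)^2=\mathbb E\langle\delta,\min(I,\gamma T\Sigma_D)\delta\rangle$. It is at most $\mathbb E\|\delta\|^2$ and at most $\gamma T|\delta|_2^2$.

Suppose that, for $j<T'\le T$, we have $\delta_{j+1}=\delta_j-\gamma\Delta_j(x)\Phi(x)$ with a fresh input $x$, and
$$|\Delta_j-D\delta_j|_2\lesssim\varepsilon(|\delta_j|_2+n^{-3}).$$
Let $g$ be the projection of $\delta_0$ on the eigenvalues of $\Sigma_D$ below $1/(\gamma T)$. Expanding the square and using $D\ge c$,
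$$\mathbb E\|\delta_{j+1}-g\|^2\le\mathbb E\|\delta_j-g\|^2-c\gamma|\delta_j|_2^2+C\gamma(|g|_2^2+n^{-6}).$$
Summing over $j$ gives
$$\sum_{j<T'}|\delta_j|_2^2\lesssim K_T(\delta_0)^2/\gamma+Tn^{-6}.\tag{7}$$

**Memory of the remainder.** From now on, $T$ ranges over powers of two below $2n$. Put
$$X(T)^2=\frac1n\sum_{t<n}K_T(Z_t)^2+\gamma Tn^{-6}.$$
Let $R_t^{(j)}$ be the conditional expectation of $R_t$ given the last $j$ observations up to time $t$. Thus $R_t^{(0)}=0$, and $R_t^{(j)}=R_t$ for $j\ge t$.

As in Wu (2005), we measure dependence by resampling. Replace the first $i$ observations by independent copies to get a chain $\tilde Z$, and set $\delta_j=Z_{i+j}-\tilde Z_{i+j}$. By (6), inequality (7) applies, with $K_T(\delta_0)\le2K_T(Z_i)$. By Jensen's inequality and (6),
$$|R_{i+j}-R_{i+j}^{(j)}|_2\le\varepsilon(|\delta_j|_2+n^{-3}).$$
Sum the squares over $j<T$ and $i<n-j$. Since $|R-R^{(j)}|_{\rm av}$ is non-increasing in $j$, we obtain
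$$|R-R^{(T-1)}|_{\rm av}\lesssim\varepsilon X(T)/\sqrt{\gamma T}.\tag{8}$$

The pieces $h^T=R^{(2T-1)}-R^{(T-1)}$ obey the same bound and add up to $R$. They are centered, and $h_t^T,h_{t'}^T$ are independent when $|t-t'|\ge2T$. For deterministic linear maps $W_t$ into a Hilbert space, it follows that
$$\mathbb E\Big\|\sum_tW_th_t^T\Big\|^2\le2T\sum_t\mathbb E\|W_th_t^T\|^2.\tag{9}$$

**Linear decomposition.** Let $P=I-\gamma\Sigma_D$, $S^*h=\int h\Phi\,d\rho$, and $(Uh)_t=\gamma\sum_{i<t}P^{t-1-i}S^*h_i$. By (5),
$$Z=z+z'-UR,$$
where $z'$ follows the same recursion as $z$, driven by the martingale differences
$$(\mu_{**}-\nu_t)(x_{t+1})\Phi(x_{t+1})+S^*(\nu_t-\mu_{**}).$$
The noise driving $z$ has covariance at most $C\Sigma_D$. By (3), the noise driving $z'$ has covariance at most $C\gamma\Sigma_D$. Summing over the eigenvalues $\lambda$ of $\Sigma_D\preceq\Sigma$ gives, for $t,j\le n$,
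$$K_T(z_t)^2\lesssim\gamma\sum_\lambda1\wedge\gamma T\lambda\lesssim\gamma Q(\gamma T)^\kappa,\qquad\mathbb E\|z_t\|^2\lesssim\gamma\sum_\lambda1\wedge\gamma n\lambda\lesssim\gamma nV_n,$$
$$\Big|\frac1n\sum_{t<j}z_t\Big|_2^2\lesssim\frac1n\sum_\lambda(1\wedge\gamma n\lambda)^2\lesssim V_n.$$
The same bounds hold for $z'$ with an extra factor $\gamma$.

In an eigenbasis of $\Sigma_D$, the coordinates of $S^*h$ are $\sqrt\lambda\,h_\lambda$, where $\sum_\lambda h_\lambda^2\le\|D^{-1/2}h\|_2^2$ by Bessel's inequality. Also $\gamma\lambda\sum_{i\ge0}(1-\gamma\lambda)^i\le1$. Young's convolution inequality in each coordinate gives
$$|Uh|_{\rm av}\lesssim|h|_{\rm av}.\tag{10}$$
Using (9) in each coordinate, and then (8), gives
$$\frac1n\sum_{t<n}\mathbb E\|(Uh^T)_t\|^2\lesssim\gamma T|h^T|_{\rm av}^2\lesssim\varepsilon^2X(T)^2.\tag{11}$$

**Proof of (a) and (b).** Write $R=\sum_{T'<T}h^{T'}+(R-R^{(T-1)})$. Apply (11) to the pieces, and (10) and (8) to the last term. This yields
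$$X(T)\le C\sqrt{\gamma Q}\,(\gamma T)^{\kappa/2}+C\varepsilon\sum_{T'\le T}X(T').$$
Divide by $(\gamma T)^{\kappa/2}$ and take the maximum over $T$. The resulting sum is geometric and $\varepsilon$ is small, so
$$X(T)^2\lesssim\gamma Q(\gamma T)^\kappa.$$
Together with (11), this proves (b).

For (a), we have $\nu_t-\mu_{**}-Dz_t=Dz_t'+R_t-D(UR)_t$, and the term $z'$ was bounded above. Moreover,
$$\sum_{t<j}\big[R_t-D(UR)_t\big]=\sum_{t<j}W_tR_t,\qquad W_th=h-D\gamma\sum_{i<j-1-t}P^iS^*h.$$
In the eigenbasis one sees that the $W_t$ are uniformly bounded on $L_2(\rho)$. By (9) and (8),
$$\Big|\frac1n\sum_{t<j}W_tR_t\Big|_2\lesssim\sum_T\sqrt{T/n}\,|h^T|_{\rm av}\lesssim\frac{\varepsilon}{\sqrt{\gamma n}}\sum_TX(T)\lesssim\varepsilon\sqrt{V_n}.$$

**Proof of (c).** Run a new centered chain $\hat Z$ on the observations after time $i$, and let $\delta_j=Z_{i+j}-\hat Z_j$. By (5) and (6),
$$\|m_{i+j}-m_j\|_2\lesssim\varepsilon\big(|\delta_j|_2+\|m_{i+j}-m_j\|_2+n^{-3}\big),$$
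and the middle term can be absorbed on the left. Then (5) and (6) show that (7) applies, with $\delta_0=Z_i$. Taking $T\in[n,2n)$,
$$\frac1{n^2}\sum_{i+j<n}\|m_{i+j}-m_j\|_2^2\lesssim\frac{\varepsilon^2X(T)^2}{\gamma n}\lesssim\varepsilon^2V_n.$$
The left-hand side equals the quantity in (c). ∎

### D. PROOF OF THEOREM 1

**Comparison with SGD.** Let $\Delta_t=\sigma(\theta_t)-\nu_t$ and
$$J_t=\Delta_t\cdot(\theta_t-m_t-Z_t),\qquad\bar J=\frac1n\sum_{t<n}\mathbb E\int J_t\,d\rho.$$
Since $0<\sigma'\le1/4$, we have $J_t\ge4\Delta_t^2$. This needs no bound on $\theta_t$.

For $f\in\mathcal H$, the difference $e_t=\theta_t-f-Z_t$ satisfies $e_{t+1}=e_t-\gamma\Delta_t(x_{t+1})\Phi(x_{t+1})$. Using $\Delta_te_t=J_t-\Delta_t(f-m_t)$, we get
$$\mathbb E\|e_{t+1}\|^2\le\mathbb E\|e_t\|^2-\gamma\,\mathbb E\int J_t\,d\rho+\gamma\|f-m_t\|_2^2.\tag{12}$$

**The case $n\le n_0$.** Sum (12), optimize over $f$, and use Lemma 1(c) and (4):
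$$\bar J\lesssim A_n(\eta)+\gamma^2A_n^{\rm sm}+\gamma\log n\cdot V_n.$$
By Jensen's inequality, $|\bar{\bar\mu}_n-\frac1n\sum_{t<n}\nu_t|_2^2\le\bar J$. Lemma 1(a) now gives (iii), and (i) in this case.

**The case $n>n_0$.** By Lemma 1(b), there is $n_1\in[n_0/2,n_0)$ with $\mathbb E\|Z_{n_1}\|^2\lesssim\gamma n_0V_{n_0}$. Restart the centered chain and its offsets every $n_1$ steps, leaving SGD unchanged. Inequality (12) holds within blocks.

Let $\theta$ and $Z$ be the values at the end of a block. The restart increases $\|e\|^2$ by at most $2\langle\theta-f,Z\rangle$. The vector $Z$ is centered and independent of the earlier blocks. Deleting one observation moves $\theta$ by at most $\gamma$, as in Appendix A. By the Efron–Stein inequality, the variance of $\theta$ given the earlier blocks is thus at most $\gamma^2n_1$. Therefore
$$\mathbb E\langle\theta-f,Z\rangle\lesssim\gamma\sqrt{n_1}\sqrt{\gamma n_0V_{n_0}}.$$

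There are at most $n/n_1$ restarts, so they add $O(\sqrt{V_{n_0}})$ to $\bar J$. Apply Lemma 1(c) with horizon $n_1$ in each block, and use (4). Since $\kappa<1$, both $V_{n_1}$ and $\sqrt{V_{n_0}}$ are $O(Qe^{-c/\gamma})$. Hence
$$\bar J\lesssim A_n(\eta)+\gamma^2A_n^{\rm sm}+Qe^{-c/\gamma}.$$
Lemma 1(a) in each block, including the last incomplete one, gives $|\frac1n\sum_{t<n}\nu_t-\mu_{**}|_2^2\lesssim V_{n_1}$. This proves (i).

**Negative log-likelihood.** Fix $x$ and let $Y_t=|\theta_t(x)|\mathbf 1_{|\theta_t(x)|>B+2}$. The excess risk at $x$ is a Bernoulli Kullback–Leibler divergence. If $Y_t=0$ for at least half of the indices $t<n$, then $\bar{\bar\mu}_n(x)\in[c,1-c]$, and the divergence is $O((\bar{\bar\mu}_n(x)-\mu_{**}(x))^2)$. Otherwise, by convexity, it is at most $\frac1n\sum_t|\theta_t(x)-\eta(x)|\lesssim\frac1n\sum_tY_t$.

On $\{|u_t(x)|\le1\}$ we have $Y_t\lesssim J_t(x)$. The complementary event is independent of the iterate at the start of the current block, and that iterate is within $n_0$ of $\theta_t$. Hence
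$$\mathbb EY_t\le C\,\mathbb EJ_t(x)+(\mathbb EY_t+B+2+2n_0)\,C_1e^{-c_1/\gamma}.$$
Thus $\mathbb EY_t\lesssim\mathbb EJ_t(x)+e^{-c/\gamma}$. Integrating in $x$, and using (i) and the bounds on $\bar J$, proves (ii). ∎

### E. PROOF OF PROPOSITION 2

Here $n\le n_0$ and $\bar J=o(\gamma^2)$. Also $V_n=o(\gamma^2)$ forces $\gamma n\to\infty$.

Let $\delta_t=\theta_t-m_t-Z_t$. On $\{|u_t|\le1\}$ we have $\delta_t^2\wedge|\delta_t|\lesssim J_t$, and always $|\delta_t|\lesssim n_0$. Since $\mathbb EZ_t=0$,
$$\|\mathbb E\bar\theta_n-\bar m\|_{L_1}\lesssim\sqrt{\bar J}+\bar J+e^{-c/\gamma}=o(\gamma).$$
By (5), (3), $|m_t-\eta|\lesssim\gamma$ and $\sigma''=\sigma'(1-2\sigma)$,
$$m_t(x)-\eta(x)=\tfrac12(2\mu_{**}(x)-1)\,\mathbb EZ_t(x)^2+O(\gamma^{3/2}).$$
By (10) and (3), $|UR|_{\rm av}\lesssim\gamma$. The covariance bound for $z'$ gives $|z'|_{\rm av}^2\lesssim\gamma^2\operatorname{tr}\Sigma_D$. So in $\bar m$ we may replace $Z_t$ by $z_t$, at a cost $O(\gamma^{3/2})$ in $L_1(\rho)$.

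For Bernoulli responses, the noise driving $z$ has covariance exactly $\Sigma_D$. Therefore
$$\mathbb Ez_t(x)^2=\gamma\big\langle\Phi(x),(I-P^{2t})(2I-\gamma\Sigma_D)^{-1}\Phi(x)\big\rangle.$$
Almost every $\Phi(x)$ is orthogonal to the null space of $\Sigma_D$. By dominated convergence, the average over $t<n$ is $\gamma k(x,x)/2+o(\gamma)$ in $L_1(\rho)$. This proves the expansion.

Finally, $g\mapsto\mathcal G(\sigma(g))-\mathcal G(\mu_{**})$ is convex and at least $c\,(\|g-\eta\|_{L_1}^2\wedge\|g-\eta\|_{L_1})$. Jensen's inequality gives the lower bound. ∎

### F. PROOFS OF THE COROLLARIES

If almost every $\Phi(x)$ is within distance $e$ of a fixed subspace of dimension $p$, then the eigenvalues of $\Sigma$ beyond the first $p$ sum to at most $e^2$. Hence
$$\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}\le p+e^2/\lambda.\tag{13}$$
For $\lambda\ge1$, (A3) follows from (A1).

**Corollary 1.** Here $\mathcal H$ is the Sobolev space $H^{\beta+d/2}(\mathbb R^d)$. For a multi-index $\alpha$ with $|\alpha|=\lfloor\beta\rfloor$,
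$$\|\partial^\alpha\Phi(x+h)-\partial^\alpha\Phi(x)\|^2\lesssim\int\frac{|\xi|^{2|\alpha|}|e^{i\xi\cdot h}-1|^2}{(1+|\xi|^2)^{\beta+d/2}}\,d\xi\lesssim|h|^{2(\beta-|\alpha|)}.$$
So $\Phi\in C^\beta(\mathbb R^d;\mathcal H)$. Taylor expansion on each covering ball gives (13) with $p\lesssim h^{-d_0}$ and $e\lesssim h^\beta$. Thus (A3) holds with $\kappa=d_0/(2\beta+d_0)$. By the chain rule, $\mathcal S_q$ is bounded in $C^\beta(\mathbb R^d)$ for $q=\lceil\beta\rceil$.

Take a sufficiently smooth, compactly supported orthonormal wavelet basis. The level-$j$ coefficients $g_{jl}$ of a function $g$ bounded in $C^b$ are $O(2^{-j(b+d/2)})$, and the squared $H^s$ norm is equivalent to $\sum_{j,l}2^{2js}g_{jl}^2$ (Meyer, 1992).

Let $f$ retain the levels $j\le J$, and within each level only the $O(2^{jd_0})$ basis functions whose support meets that of $\rho$. Then
$$\|g-f\|_2\lesssim2^{-Jb},\qquad\|f\|^2\lesssim\sum_{j\le J}2^{j(2\beta+d_0-2b)}\lesssim2^{J(2\beta+d_0-2b)}.$$
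Choosing $2^{J(2\beta+d_0)}\asymp\gamma n$ gives $A_n(g)\lesssim(\gamma n)^{-2b/(2\beta+d_0)}$. We apply this to $\eta$. We also apply it to $\mathcal S_q$ with $b=\beta$, which gives $\gamma^2A_n^{\rm sm}\lesssim\gamma V_n$. Theorem 1 concludes. ∎

**Corollary 2.** The feature map is a tensor product of $1/2$-Hölder maps, so it is mixed Hölder. The space $\mathcal H$ is the tensor product of $d$ copies of $H^1[0,1]$, with an equivalent norm.

Take $q=d$, and let $F$ be the multilinear interpolant of $(\eta,\Phi)$ on the corners of a box, parametrized by $[0,1]^I$. For $I'\subset I$, its mixed derivative $\partial_{I'}F$ is $O(\prod_{i\in I'}h_i^{1/2})$. The alternating sum of $\Psi(\eta,\Phi)$ over the corners is the integral of $\partial_I(\Psi\circ F)$. By the chain rule, $\mathcal S_d$ is uniformly mixed Hölder.

Expand a mixed Hölder function $g$, scalar or $\mathcal H$-valued, in tensor products of Faber–Schauder hat functions, as $g=\sum_{j\in\mathbb N^d}g_j$. With $|j|=\sum_ij_i$, the term $g_j$ involves $O(2^{|j|})$ hats with bounded overlap. Its coefficients are bounded combinations of alternating sums, so $\sup_x\|g_j(x)\|\lesssim2^{-|j|/2}$. For scalar $g$, differentiation gives $\|g_j\|\lesssim2^{|j|/2}$ in $\mathcal H$.

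Truncate at $|j|\le J$, with $J\ge1$. Applied to $\Phi$ with (13), and to scalar $g$, this gives
$$\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}\lesssim J^{2d}\big(2^J+2^{-J}/\lambda\big),\qquad A_n(g)\lesssim J^{2d}\big(2^{-J}+2^J/(\gamma n)\big).$$
Hence (A3) holds with $\kappa=1/2+\delta$, and $A_n(\eta)$, $A_n^{\rm sm}$ and $V_n$ are all $O((\gamma n)^{-1/2+\delta})$. Theorem 1 concludes. ∎
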